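\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}

\newcommand{\af}[1]{{\small\textsf{#1}}}
\def\G{\mathcal{G}}
\def\V{\mathcal{V}}
\def\C{\mathcal{C}}
\def\H{\mathcal{H}}
\def\L{\mathcal{L}}
\def\N{\mathcal{N}}
\def\U{\mathcal{U}}
\def\T{\mathcal{T}}
\def\R{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\view{\mathsf{View}}
\def\KL{\mathsf{D}_{KL}}
\def\ac{\underline{\mu}}
\def\var{\operatorname{Var}}
\def\cov{\operatorname{Cov}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Near-Optimal Statistical Privacy in Distributed Optimization under a Noise Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Function sharing hides the agents' costs in distributed optimization behind random masks that sum to zero. Gupta, Gade, Chopra and Vaidya bounded its leakage to a passive adversary through the algebraic connectivity of the graph of honest agents. We give a multi-round masking protocol that, with the same mask variances and the same connectivity condition, replaces this graph by a power of it. The leakage falls at least cubically in the number of rounds until it is within a constant factor of a floor that no masking protocol can pass. On every network of $n$ agents this takes $O(n^{2/3})$ rounds, and the exponent is sharp. We also prove a converse for arbitrary nonlinear masking protocols. On every network, and for every coalition of at most $t$ agents, our protocol with $O((t+1)r)$ rounds has a privacy parameter at most six times that of the best $r$-round protocol.
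\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} distributed optimization, $n$ agents connected by a peer-to-peer network hold convex costs $h_i:\R^m\to\R$ and look for a point
\begin{equation}
x^*\in\arg\min_{x\in\mathcal X}\ \sum_{i=1}^n h_i(x), \label{eq:opt}
\end{equation}
where $\mathcal X$ is convex and compact. The messages of a standard method, such as distributed gradient descent (\af{DGD})~\cite{nedic}, can expose the costs to a \emph{passive} adversary, that is, a coalition of agents who obey the protocol and pool what they see.

The Function Sharing (\af{FS}) protocol of Gade and Vaidya~\cite{gade} adds a random mask to each cost before the optimization starts. Neighbors exchange noise of variance $\sigma^2$, and the masks cancel in the sum. The main theorem of Gupta, Gade, Chopra and Vaidya~\cite{source} states that, unless the coalition is a vertex cut, \af{FS} protects the affine terms of the costs with privacy parameter
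\begin{equation}
\epsilon_{\sf FS}=\frac{1}{4\sigma^2\,\ac(\L_\H)}. \label{eq:fs}
\end{equation}
Here $\ac(\L_\H)$ is the algebraic connectivity of the graph of honest agents, and a smaller parameter means better privacy.

One can always lower~\eqref{eq:fs} by raising $\sigma$. However, large masks inflate the local gradients, and on quadratic terms they destroy convexity. The question is therefore how much privacy a given mask variance can buy. By this measure \af{FS} deteriorates with the size of the network: on a ring, $\epsilon_{\sf FS}$ grows like $n^2$.

Later analyses of pairwise cancelling noise also depend on the connectivity of the honest graph~\cite{gopa,decor}. Other correlation patterns have been obtained by secure aggregation over all agents~\cite{cape}, and by optimizing the covariance when the agents share a seed~\cite{rodio}. The protocol of~\cite{inca} lowers the noise variance by injecting the inputs gradually over several gossip steps. We know of no earlier work that determines the best privacy attainable on a given network with given variances and a given number of rounds.

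Different guarantees are available outside the masking framework. Differential privacy is obtained at a loss of accuracy~\cite{nozari}, and encryption rests on hardness assumptions~\cite{luzhu}. Modular masks hide bounded inputs perfectly~\cite{gkc}, but they preserve the sum only modulo a constant, so their output cannot be passed to an ordinary solver.

\vspace{0.3em}
\noindent{\bf\em Summary of Contributions:} We keep the privacy definition, the connectivity condition and the exactness of~\cite{source}, and allow the masking phase more than one round.
\begin{itemize}
\item Theorem~\ref{thm:main} replaces the honest graph in~\eqref{eq:fs} by a graph containing its $s$-th power, using $5s+1$ rounds. This improves~\eqref{eq:fs} by a factor of order at least $s^3$, up to an unavoidable additive term (Corollary~\ref{cor:explicit}).
\item Theorem~\ref{thm:lower} shows that the same quantity limits every masking protocol, on every network and for every coalition. The two bounds differ by a factor $6$ in privacy and $O(t+1)$ in rounds.
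\item Theorem~\ref{thm:light} obtains a cubic gain with messages no longer than those of \af{FS}. On a ring it is optimal up to a constant factor for every number of rounds.
\end{itemize}

\section{Problem Setup}

The network is a connected undirected graph $\G$ on $\V=\{1,\dots,n\}$, with distance $d(\cdot,\cdot)$, maximum degree $\Delta$ and Laplacian $\L$. Let $\N_i^s=\{j:d(i,j)\le s\}$. The adversary corrupts a set $\C$, which is unknown to the protocol. The honest agents $\H=\V\setminus\C$, of whom there are $n_\H\ge2$, induce a graph $\G_\H$ with Laplacian $\L_\H$. We write $\ac(\cdot)$ for the second smallest eigenvalue, $(\cdot)^\dagger$ for the pseudoinverse, and $\norm{\cdot}$ for the Euclidean or Frobenius norm.

As in~\cite{source}, the private part of $h_i$ is the coefficient $\alpha_i\in\R^m$ of its affine term. Constant terms are dropped, and the non-affine terms may be known to the adversary. Let $A=[\alpha_1,\dots,\alpha_n]$. Each agent has a \emph{noise budget} $\nu_i>0$, and the graph and the budgets are public. Put $\nu(S)=\sum_{i\in S}\nu_i$ and $\nu_{\min}=\min_{i\in\H}\nu_i$.

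\begin{definition}\label{def:mask}
In an \emph{$r$-round masking protocol}, agent $i$ starts with $\alpha_i$ and an independent random seed $\omega_i$. In each of $r$ synchronous rounds it sends each neighbor a message, which is any real sequence depending measurably on what the agent holds. It then outputs a mask $u_i\in\R^m$. For every $A$, the masks must satisfy $\sum_i u_i=0$ almost surely, and every coordinate of $u_i$ must have second moment at most $\nu_i^2$.
\end{definition}

The masks may thus be nonlinear, non-Gaussian and data dependent. After masking (phase~I), the agents run a non-private method (phase~II) on the \emph{effective costs} $\widetilde h_i(x)=h_i(x)+u_i^Tx$. Their sum is $\sum_ih_i$, so problem~\eqref{eq:opt} is unchanged.

We use the worst-case view of~\cite{source}, which covers every choice of method in phase~II. It consists of all that the corrupted agents hold in phase~I, together with the effective coefficients $\widetilde\alpha_i=\alpha_i+u_i$ of all agents. Its law is denoted by $\view_\C(A)$.

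\begin{definition}[\cite{source}]\label{def:priv}
A protocol is \emph{$(\C,\epsilon)$-affine private} if the Kullback--Leibler divergence satisfies
\[
\KL\big(\view_\C(A),\view_\C(B)\big)\le\epsilon\norm{A-B}^2
\]
whenever $A$ and $B$ have the same columns on $\C$ and the same sum of columns over $\H$.
\end{definition}

The definition in~\cite{source} also asks for equal supports. This follows because the divergence is finite in both directions.

\af{FS} is a one-round masking protocol with $\nu_i^2=2\sigma^2\deg(i)$. Under a common budget $\nu$, its best parameter is therefore
\begin{equation}
\epsilon_{\sf FS}=\frac{\Delta}{2\nu^2\,\ac(\L_\H)}. \label{eq:fsnu}
\end{equation}
The proof in~\cite{source} computes the divergence exactly, so a finer analysis of \af{FS} cannot lower this value.

\section{Proposed Protocol and Privacy Guarantee}

Algorithm~\ref{alg:mfs} describes the Multi-hop Function Sharing (\af{MFS}) protocol with radius $s\ge1$. Every two agents within $s$ hops share noise, whose total at an agent may far exceed its budget. This noise is summed over groups of agents. Inside a group it cancels, and the remainder is divided among enough agents to fit their budgets.

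The groups are fixed in advance by a Vitali-type selection. List the agents in nonincreasing order of $\nu(\N_i^s)$. Going through the list, call $c$ a \emph{center} if $\N_c^s$ is disjoint from $\N_{c'}^s$ for every earlier center $c'$. Assign each agent $j$ to the first center $c$ for which $\N_c^s$ meets $\N_j^s$; this center is $j$ or precedes $j$. Let $\U_c$ be the set of agents assigned to $c$. Then the sets $\U_c$ partition $\V$, the sets $\N_c^s$ of the centers are disjoint, and
\begin{equation}
j\in\U_c\ \Longrightarrow\ d(j,c)\le2s\ \text{ and }\ \nu(\N_j^s)\le\nu(\N_c^s). \label{eq:groups}
\end{equation}

In the algorithm, $\Phi^{-1}$ is the standard normal quantile function, applied coordinatewise to representatives in $(0,1)$. Relaying is along shortest paths. Steps 1--3 take $s+1$ rounds and step 5 takes $4s$ rounds.

\begin{algorithm}[t]
\caption{Multi-hop Function Sharing (\af{MFS})}\label{alg:mfs}
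\begin{algorithmic}[1]
\Statex \textbf{Input:} costs $h_i$, budgets $\nu_i$, radius $s$.
\Statex \textbf{Phase I:} \emph{Masking.} Steps 1--3 are run in parallel, with independent randomness, for all $i<j$ with $d(i,j)\le s$.
\State On each edge $\{k,l\}\subseteq\N_i^s$ with $k<l$, agent $k$ sends $l$ a uniform $\rho_{kl}\in(\R/\mathbb Z)^m$. Put $\rho_{lk}=-\rho_{kl}$ and $D_k=\sum_l\rho_{kl}$.
\State Each $k\in\N_i^s\setminus\{i,j\}$ relays $D_k$ to $i$, who recovers $D_j=-\sum_{k\ne j}D_k$.
\State Agents $i$ and $j$ set $g_{ij}=-g_{ji}=\sqrt{\nu_i\nu_j/2}\;\Phi^{-1}(D_j)$.
\State Each agent $i$ draws $z_i\sim N(0,\tfrac12\nu_i^2I_m)$ and computes $y_i=z_i+\sum_{j\in\N_i^s\setminus\{i\}}g_{ij}$.
\State Each center $c$ collects $y_j$ from all $j\in\U_c$, and relays to all agents in $\U_c\cup\N_c^s$ the vector
\[Y_c=\frac{\sum_{j\in\U_c}y_j}{\nu(\U_c)+\nu(\N_c^s)}.\]
\State Each agent $i$ outputs
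\[u_i=z_i-\nu_i\sum_{c:\,i\in\U_c}Y_c-\nu_i\sum_{c:\,i\in\N_c^s}Y_c .\]
\Statex \textbf{Phase II:} \emph{Optimization.}
\State Run \af{DGD}, or any other solver, on $h_i(x)+u_i^Tx$.
\end{algorithmic}
\end{algorithm}

\subsection{Privacy Guarantee}

Define a graph $\G_\H^{(s)}$ on $\H$ as follows. Two distinct agents $i,j$ are adjacent if $\G_\H$ contains a path from $i$ to $j$ that stays inside $\N_i^s\cap\N_j^s$. Give this edge the weight $\nu_i\nu_j$, and let $\L_\H^{(s)}$ be the weighted Laplacian. The graph $\G_\H^{(s)}$ grows with $s$. It contains the $s$-th power of $\G_\H$, which joins all pairs at distance at most $s$ in $\G_\H$.

\begin{theorem}\label{thm:main}
Phase I of \af{MFS} is a $(5s+1)$-round masking protocol with budgets $\nu_i$. For every $\C$ that is not a vertex cut of $\G$, it is $(\C,\epsilon)$-affine private with
\begin{equation}
\epsilon=\frac{1}{\nu_{\min}^2}+\frac{1}{\ac\big(\L_\H^{(s)}\big)}. \label{eq:main}
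\end{equation}
\end{theorem}

The budgets are arbitrary, so they can match those of \af{FS} agent by agent. The guarantee persists if all messages after the first round are made public. Under a common budget, the choice $s=1$ already removes the factor $\Delta$ from~\eqref{eq:fsnu}, at the cost of the additive term. Larger radii give the following bounds.

\begin{corollary}\label{cor:explicit}
Let all budgets equal $\nu$, let $\C$ not be a vertex cut, and let $k\ge1$ be an integer. Let $b_k\ge\min\{k+1,n_\H\}$ be the smallest size of a ball of radius $k$ in $\G_\H$. Then~\eqref{eq:main} satisfies
\begin{align}
\epsilon&\le\frac{2}{\nu^2}+\frac{8}{k^2b_k}\,\epsilon_{\sf FS} &&\text{for } s=9k, \label{eq:gain}\\
\epsilon&\le\frac{2}{\nu^2}\Big(1+\frac{n^2}{k^3}\Big) &&\text{for } s=27k. \label{eq:univ}
\end{align}
\end{corollary}

If the honest balls grow like $k^D$, the gain in~\eqref{eq:gain} has order $k^{D+2}$. By~\eqref{eq:univ}, $O(n^{2/3})$ rounds give $\epsilon\le4/\nu^2$ on every network, against all coalitions that are not vertex cuts.

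\subsection{Optimality}

Both terms in~\eqref{eq:main} are necessary, even for a protocol designed with knowledge of $\C$.

\begin{theorem}\label{thm:lower}
If an $r$-round masking protocol with budgets $\nu_i$ is $(\C,\epsilon)$-affine private, then for every $s\ge2r(|\C|+1)$,
\[
\epsilon\ge\max\left\{\frac{1}{4\nu_{\min}^2},\ \frac{1}{2\ac\big(\L_\H^{(s)}\big)}\right\}.
\]
In particular, no finite $\epsilon$ is possible if $\C$ is a vertex cut.
\end{theorem}

The right side of~\eqref{eq:main} is at most six times this maximum. The two theorems therefore combine as follows.

\begin{corollary}
Let $\G$ be $(t+1)$-vertex connected. Run \af{MFS} with $s=2r(t+1)$, which takes $10r(t+1)+1$ rounds. For every $\C$ with $|\C|\le t$, if some $r$-round masking protocol with the same budgets is $(\C,\epsilon)$-affine private, then \af{MFS} is $(\C,6\epsilon)$-affine private.
\end{corollary}

\subsection{A Variant with Short Messages}

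In \af{MFS}, a link may carry polynomially many vectors in a round. A simpler variant avoids this and needs no knowledge of the graph beyond $\Delta$. Let all budgets equal $\nu$, let $\mathsf T_r$ be the Chebyshev polynomial of degree $r$, and put
\[
p(\lambda)=\frac{1-\mathsf T_r(1-\lambda/\Delta)}{r^2\lambda/\Delta},\qquad
\gamma=\frac{2(2\Delta)^{3/2}}{r^3}.
\]
In the first round, the two ends of each edge share an independent vector $g_{ij}=-g_{ji}\sim N(0,\frac{\nu^2}{2\gamma}I_m)$. Agent $i$ draws $z_i\sim N(0,\frac{\nu^2}{2}I_m)$ and forms $y_i=z_i+\sum_jg_{ij}$. As $p$ has degree $r-1$, a further $r-1$ rounds of Horner's rule yield
\begin{equation}
u_i=z_i-\sum_j p(\L)_{ij}\,y_j. \label{eq:light}
\end{equation}

\begin{theorem}\label{thm:light}
The variant~\eqref{eq:light} is an $r$-round masking protocol with budget $\nu$, in which an agent sends each neighbor at most one vector of $\R^m$ per round. For every $\C$ that is not a vertex cut, it is $(\C,\epsilon)$-affine private with
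\[
\epsilon=\frac1{\nu^2}+\frac{8\sqrt{2\Delta}}{r^3}\,\epsilon_{\sf FS}.
\]
\end{theorem}

\begin{corollary}\label{cor:ring}
On a ring with one corrupted agent and a common budget $\nu$, the optimal $\epsilon$ over all $r$-round masking protocols is $\Theta\big(\nu^{-2}(1+n^2/r^3)\big)$, uniformly in $n$ and $r$.
\end{corollary}

Thus~\eqref{eq:univ} has the best possible order. The case $r=1$ also shows that, on a ring, extra rounds are needed to improve on \af{FS} by more than a constant factor.

\subsection{Privacy of Higher-Degree Polynomial Terms}

Our protocols treat $\alpha_i$ only as a vector of numbers. They therefore apply to any finite list of polynomial coefficients, as in~\cite{source}. For quadratic terms, convexity itself imposes a budget. Suppose that $m=1$ and $h_i''\ge\kappa>0$. Then $h_i(x)+u_ix^2$ is convex whenever $u_i\ge-\kappa/2$. Our masks are centered Gaussians, so with $\nu^2=\kappa^2/(8\ln(n/\eta))$ all effective costs are convex with probability at least $1-\eta$. By~\eqref{eq:univ}, $O(n^{2/3})$ rounds then give $\epsilon\le32\ln(n/\eta)/\kappa^2$ on every network.

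\section{Proof of Theorem~\ref{thm:main}}

We prove three lemmas, on the keys, the size of the masks and the divergence. Steps 1--3 use the classical device of random edge values and published sums~\cite{chaum}.

Let $R$ consist of the following: the $z_i$ with $i\in\C$; all $\rho_{kl}$ on edges incident to $\C$; all relayed $D_k$; and the $g_{ij}$ of all pairs that are not edges of $\G_\H^{(s)}$.

\begin{lemma}\label{lem:keys}
The vectors $g_{ij}$, $i<j$, are independent with laws $N(0,\frac12\nu_i\nu_jI_m)$. Those on the edges of $\G_\H^{(s)}$ are jointly independent of $R$.
\end{lemma}

\begin{IEEEproof}
Different pairs use independent randomness, so fix one pair $i<j$. Agent $j$ has a neighbor in $\N_i^s$, so $D_j$ is uniform. This gives the law of $g_{ij}$.

Suppose that $\{i,j\}$ is an edge of $\G_\H^{(s)}$. Take a simple honest path from $j$ to $i$ inside $\N_i^s$, and add a fixed $\theta\in(\R/\mathbb Z)^m$ to $\rho_{kl}$ for every step $k\to l$ of the path. This preserves the joint law of the $\rho$'s and adds $\theta$ to $D_j$. It changes no $D_k$ with $k\notin\{i,j\}$, and no value on an edge incident to $\C$. Hence $(D_j+\theta,R)$ and $(D_j,R)$ have the same law for every $\theta$. Averaging over a uniform $\theta$ shows that $D_j$ is independent of $R$.
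\end{IEEEproof}

\begin{lemma}\label{lem:var}
The masks of \af{MFS} sum to zero, and each coordinate of $u_i$ has mean zero and variance at most $\nu_i^2$.
\end{lemma}

\begin{IEEEproof}
Since $g_{ij}=-g_{ji}$, we have $\sum_jy_j=\sum_jz_j$. Hence
\[
\sum_iu_i=\sum_iz_i-\sum_c\big(\nu(\U_c)+\nu(\N_c^s)\big)Y_c=0 .
\]
Now fix a coordinate. In $\sum_{j\in\U_c}y_j$, the terms $g_{jl}$ with $j,l\in\U_c$ cancel, and the remaining terms are independent and centered. By~\eqref{eq:groups}, the variance of this sum is
\begin{align*}
\frac12\sum_{j\in\U_c}\nu_j\big(\nu_j+\nu(\N_j^s\setminus\U_c)\big)
&\le\frac12\sum_{j\in\U_c}\nu_j\,\nu(\N_j^s)\\
&\le\frac12\,\nu(\U_c)\,\nu(\N_c^s).
\end{align*}
As $4xy\le(x+y)^2$, it follows that $\var Y_c\le1/8$.

Agent $i$ lies in one set $\U_c$ and in at most one set $\N_c^s$. So $u_i=z_i-\nu_iw_i$, where $w_i$ is a sum of at most two of the $Y_c$, and $\var w_i\le1/2$. The coefficient of $z_i$ in $w_i$ is nonnegative, so $\cov(z_i,w_i)\ge0$. Therefore $\var u_i\le\nu_i^2/2+\nu_i^2/2$.
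\end{IEEEproof}

The next lemma is stated abstractly, as it is used for other protocols too.

\begin{lemma}\label{lem:kl}
Let $K$ be the Laplacian of a connected weighted graph on $\H$. Let $R$, $z=(z_i)_{i\in\H}$ and $\xi=(\xi_i)_{i\in\H}$ be independent, with laws that do not depend on $A$. Suppose that the $z_i\sim N(0,\frac12\nu_i^2I_m)$ are independent, and that the $m$ coordinate vectors of $\xi$ are independent with law $N(0,\frac12K)$. If the view is a fixed function of
\[
(\alpha_i)_{i\in\C},\quad R,\quad(\alpha_i+z_i)_{i\in\H},\quad(z_i+\xi_i)_{i\in\H},
\]
then the protocol is $(\C,\epsilon)$-affine private with $\epsilon=\nu_{\min}^{-2}+1/\ac(K)$.
\end{lemma}

\begin{IEEEproof}
We have $z_i+\xi_i=(\alpha_i+z_i)-(\alpha_i-\xi_i)$. So the view is a function of $(\alpha_i)_{i\in\C}$ and the three independent objects $R$, $(\alpha_i+z_i)_{i\in\H}$ and $(\alpha_i-\xi_i)_{i\in\H}$.

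Let $A,B$ be as in Definition~\ref{def:priv}, and let $\delta^k\in\R^\H$ be the $k$-th row of $A-B$, restricted to $\H$. It is orthogonal to the all-ones vector $\mathbf1$, so it lies in the range of $K$. By data processing and the formula for Gaussians with equal covariance, the divergence between the views is at most
\[
\sum_{k=1}^m\Big(\sum_{i\in\H}\frac{(\delta_i^k)^2}{\nu_i^2}+(\delta^k)^TK^\dagger\delta^k\Big)\le\epsilon\norm{A-B}^2 .
\]
\end{IEEEproof}

\noindent\textbf{\em Proof of Theorem~\ref{thm:main}.}
By Lemma~\ref{lem:var}, phase I is a masking protocol with the stated budgets. For $i\in\H$, let $\xi_i$ be the sum of $g_{ij}$ over the neighbors $j$ of $i$ in $\G_\H^{(s)}$. This graph contains $\G_\H$, so it is connected. By Lemma~\ref{lem:keys}, $R$, $z$ and $\xi$ satisfy the distributional assumptions of Lemma~\ref{lem:kl} with $K=\L_\H^{(s)}$.

It remains to check the view. For $i\in\C$, $y_i$ is a function of $R$. For $i\in\H$, $y_i$ equals $z_i+\xi_i$ plus a function of $R$. The $y_i$ determine all messages of step 5, and $R$ contains everything else that the corrupted agents draw or receive. Finally, $\widetilde\alpha_i$ equals $\alpha_i+z_i$ minus a function of the $y_j$. So Lemma~\ref{lem:kl} applies and gives~\eqref{eq:main}. \hfill$\blacksquare$

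\section{Proof of Theorem~\ref{thm:lower}}

Privacy forces the masks to remain uncertain to the adversary, while a short protocol can correlate them only locally. Two lemmas make these statements precise.

Fix $\tau>0$. Let the first coordinates of the honest coefficients form a random vector $a\sim N(0,\tau^2I)$ in $\R^\H$, independent of the seeds, and set all other entries of $A$ to zero. The pairs $\zeta_i=(a_i,\omega_i)$, $i\in\H$, are then independent. Let $u\in\R^\H$ collect the first coordinates of the honest masks.

Let $\T_q$ consist of the corrupted agents' seeds and all messages sent from $\H$ to $\C$ in the first $q$ rounds. It determines all that the corrupted agents hold after round $q$. Put $\T=\T_r$ and
\[
\Sigma=\EE\big[\cov(u\mid\T)\big].
\]
The sum of the honest masks is minus the sum of the corrupted ones, so it is a function of $\T$. Together with the budgets and the Cauchy--Schwarz inequality, this gives
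\begin{equation}
\Sigma\mathbf1=0,\qquad|\Sigma_{ij}|\le\nu_i\nu_j. \label{eq:sigma}
\end{equation}

The first lemma is a Bayesian Cram\'er--Rao bound that needs no regularity assumptions. We use the chain rule and the Donsker--Varadhan inequality $\KL(P,Q)\ge\EE_Pg-\ln\EE_Qe^g$, valid for bounded measurable $g$~\cite{dupuis}.

\begin{lemma}\label{lem:cr}
For every unit vector $v\perp\mathbf1$ we have $v^T\Sigma v\ge1/(2\epsilon+\tau^{-2})$.
\end{lemma}

\begin{IEEEproof}
Write $\EE[v^Tu\mid\T]=\phi(\T)$ and $X=v^Tu-\phi(\T)$, so that $\EE X^2=v^T\Sigma v$. The view $W$ determines $\T$ and $\widetilde a=a+u$. Hence $X=\Psi(a,W)$, where
\[
\Psi(a,W)=v^T(\widetilde a-a)-\phi(\T).
\]
Let $P$ be the law of $(a,W)$. For $\theta\in\R$, define a law $Q$ by drawing $a\sim N(-\theta v,\tau^2I)$ and then drawing $W$ from the view with input $a+\theta v$. The chain rule and Definition~\ref{def:priv} give
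\[
\KL(P,Q)\le\beta\theta^2,\qquad\beta=\epsilon+\frac1{2\tau^2}.
\]
Under $Q$, the pair $(a+\theta v,W)$ has law $P$, and $\Psi(a,W)=\Psi(a+\theta v,W)+\theta$. So $\Psi$ has the law of $X+\theta$ under $Q$.

Let $f(x)=M\tanh(x/M)$ and take $g=-2\beta\theta f(\Psi)$. The function $f$ and its derivatives are bounded, so as $\theta\to0$,
\begin{align*}
\beta\theta^2&\ge-2\beta\theta\,\EE f(X)-\ln\EE e^{-2\beta\theta f(X+\theta)}\\
&=\theta^2\big(2\beta\,\EE f'(X)-2\beta^2\var f(X)\big)+O(|\theta|^3).
\end{align*}
Since $\var f(X)\le\EE X^2$, we obtain $2\beta\,\EE X^2\ge2\EE f'(X)-1$. The right side tends to $1$ as $M\to\infty$.
\end{IEEEproof}

The second lemma rests on the fact, familiar from secret key agreement~\cite{maurer}, that public discussion leaves independent parties conditionally independent.

\begin{lemma}\label{lem:local}
Let $s\ge2r(|\C|+1)$. If distinct $i,j\in\H$ are not adjacent in $\G_\H^{(s)}$, then $\Sigma_{ij}=0$.
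\end{lemma}

\begin{IEEEproof}
Let $\mathcal B_i^q$ be the ball of radius $q$ around $i$ in $\G_\H$. By induction on $q$, all that an honest agent $i$ holds after round $q$ is a function of $\T_q$ and $(\zeta_k)_{k\in\mathcal B_i^q}$. Indeed, in round $q$ a corrupted neighbor sends a function of $\T_{q-1}$, and an honest neighbor $l$ sends a function of $\T_{q-1}$ and $(\zeta_k)_{k\in\mathcal B_l^{q-1}}$.

\emph{Part I: Blocks.} Take the finest partition of $\H$ in which, for every honest $l$ with a corrupted neighbor, $\mathcal B_l^{r-1}$ lies in a single part. Call the parts blocks. Each block is connected in $\G_\H$.

Two distinct agents of a block are linked by a chain of such sets $\mathcal B_l^{r-1}$, with consecutive sets intersecting. Each of these sets lies in $\N_c^r$ for some $c\in\C$. So the two agents are linked by a chain of intersecting balls $\N_c^r$, and a shortest such chain uses each $c\in\C$ at most once. Their distance in $\G$ is therefore at most $2r|\C|$.

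\emph{Part II: Conditional independence.} Given $\T_0$, the vectors $(\zeta_k)_{k\in S}$ of the different blocks $S$ are independent. Reveal the messages from $\H$ to $\C$ one at a time, in order of rounds. Each message is a function of what has already been revealed and of the vector of one block. Conditioning on it changes only that block's factor in the product law. Hence the blocks remain independent given $\T$.

\emph{Part III: Conclusion.} Given $\T$, the mask $u_i$ depends only on the blocks that meet $\mathcal B_i^r$. So if $\Sigma_{ij}\ne0$, some block $S$ meets both $\mathcal B_i^r$ and $\mathcal B_j^r$. Add to $S$ honest paths of length at most $r$ from $i$ and from $j$ to $S$. The resulting set is connected in $\G_\H$, and any two of its agents are within distance $2r|\C|+2r\le s$ in $\G$. It thus contains an honest path from $i$ to $j$ inside $\N_i^s\cap\N_j^s$.
\end{IEEEproof}

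\noindent\textbf{\em Proof of Theorem~\ref{thm:lower}.}
By~\eqref{eq:sigma} and Lemma~\ref{lem:local}, every $v\in\R^\H$ satisfies
\[
v^T\Sigma v=-\sum_{i<j}\Sigma_{ij}(v_i-v_j)^2\le v^T\L_\H^{(s)}v .
\]
Apply Lemma~\ref{lem:cr} to a unit eigenvector $v\perp\mathbf1$ for $\ac(\L_\H^{(s)})$. This gives $(2\epsilon+\tau^{-2})\,\ac(\L_\H^{(s)})\ge1$.

Next choose $i\in\H$ with $\nu_i=\nu_{\min}$, and let $v$ be the unit vector in the direction $e_i-\mathbf1/n_\H$. By~\eqref{eq:sigma},
\[
v^T\Sigma v=\frac{\Sigma_{ii}}{1-1/n_\H}\le2\nu_{\min}^2 ,
\]
so $(2\epsilon+\tau^{-2})\,2\nu_{\min}^2\ge1$. Letting $\tau\to\infty$ proves both bounds. If $\C$ is a vertex cut, then $\ac(\L_\H^{(s)})=0$ and the first inequality cannot hold. \hfill$\blacksquare$

\section{Proofs of the Explicit Bounds}

We begin with an estimate for unweighted graph powers.

\begin{lemma}\label{lem:power}
Let $F$ be a connected graph with degrees at most $\Delta$ and algebraic connectivity $\mu$. Suppose that every ball of radius $k$ in $F$ has at least $b$ vertices. Then the Laplacian $L'$ of the $9k$-th power of $F$ satisfies
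\[
\frac1{\ac(L')}\le\frac2b\Big(1+\frac{2\Delta}{k^2\mu}\Big).
\]
\end{lemma}

\begin{IEEEproof}
Let $L$ be the Laplacian of $F$, whose nonzero eigenvalues lie in $[\mu,2\Delta]$. On this interval, the polynomial $q(\lambda)=\mathsf T_k(1+(\mu-\lambda)/\Delta)$ has absolute value at most $1$. Also $q(0)\ge1+k^2\mu/\Delta$. Hence the matrix
\[
S=\frac{q(0)I-q(L)}{q(0)+1}
\]
satisfies $S\mathbf1=0$, $0\preceq S\preceq I$ and $1/\ac(S)\le1+2\Delta/(k^2\mu)$. Moreover, $S_{xy}=0$ if $x$ and $y$ are more than $k$ apart. It suffices to show that $L'\succeq\frac b2S$.

Take a maximal family of disjoint balls of radius $k$. Attach every remaining vertex to a ball whose center is within distance $2k$. This partitions the vertices into cells of size at least $b$ and diameter at most $4k$. Call two distinct cells close if they are within distance $k$. All pairs of vertices in one cell, or in two close cells, are adjacent in the $9k$-th power.

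Write $v=v'+v''$, where $v'$ equals the mean $\bar v_I$ of $v$ on each cell $I$. Summing over the pairs just described,
\[
v^TL'v\ge b\norm{v''}^2+\sum_{\{I,J\}\text{ close}}|I||J|(\bar v_I-\bar v_J)^2 .
\]
On the other hand, $v''^TSv''\le\norm{v''}^2$, and $S\mathbf1=0$ gives
\[
v'^TSv'=-\sum_{\{I,J\}\text{ close}}(\mathbf1_I^TS\mathbf1_J)(\bar v_I-\bar v_J)^2 .
\]
Here $|\mathbf1_I^TS\mathbf1_J|\le\sqrt{|I||J|}\le|I||J|/b$. Therefore
\[
v^TL'v\ge b\,(v''^TSv''+v'^TSv')\ge\tfrac b2\,v^TSv .
\]
\end{IEEEproof}

\noindent\textbf{\em Proof of Corollary~\ref{cor:explicit}.}
Adding edges cannot decrease the algebraic connectivity. So Lemma~\ref{lem:power} with $F=\G_\H$ and $b=b_k\ge2$ gives
\[
\nu^2\epsilon\le2+\frac{4\Delta}{k^2b_k\,\ac(\L_\H)},
\]
which is~\eqref{eq:gain} by~\eqref{eq:fsnu}.

For~\eqref{eq:univ}, note first that if $k\ge n_\H$, then $\G_\H^{(s)}$ is complete and the bound is immediate. Otherwise we use the theorem of Sekanina and Karaganis that the cube of a connected graph has a Hamiltonian path~\cite{karaganis}. Let $F$ be such a path for $\G_\H$. Its $9k$-th power lies in $\G_\H^{(27k)}$. It has degrees at most $2$, balls of size at least $k+1$, and $\mu=4\sin^2(\pi/(2n_\H))\ge4/n^2$. Lemma~\ref{lem:power} gives $1/\ac(L')\le1+2n^2/k^3$, and~\eqref{eq:univ} follows. \hfill$\blacksquare$

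\vspace{0.4em}
Polynomial filters are standard in accelerated gossip~\cite{berthier}. The estimate in the next proof is of the same kind as the universal bounds on local spectral measures in~\cite{lyons}; we derive it directly.

\vspace{0.4em}
\noindent\textbf{\em Proof of Theorem~\ref{thm:light}.}
Put $\chi=2\Delta/r^2$, so that $\gamma=2\chi^{3/2}$. On $[-1,1]$ we have $|\mathsf T_r|\le1$ and $|\mathsf T_r'|\le r^2=\mathsf T_r'(1)$. Hence $p(0)=1$, and on $[0,2\Delta]$ we have $0\le p\le1$ and $\lambda p(\lambda)\le\chi$. Since $p(0)=1$, the masks sum to zero. Each coordinate of $u_i$ has mean zero and variance
\[
\frac{\nu^2}2\norm{(I-p(\L))e_i}^2+\frac{\nu^2}{2\gamma}E,\qquad E=e_i^T\L\,p(\L)^2e_i .
\]
The first term is at most $\nu^2/2$, so the budget is met if $E\le\gamma$.

Assume that $E>0$, and let $f=\L\,p(\L)^2e_i$. Then $f_i=E$ and $f\perp\mathbf1$. The bounds on $p$ give
\begin{align*}
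\norm f^2&=e_i^T\L^2p(\L)^4e_i\le\chi E,\\
f^T\L f&=e_i^T\L^3p(\L)^4e_i\le\chi^2E .
\end{align*}
Take a simple path from $i$ to a vertex where $f\le0$, and put $f^+=\max\{f,0\}$. Telescoping over its steps $x\to y$ and applying the Cauchy--Schwarz inequality,
\begin{align*}
E^2&=\sum(f^+_x-f^+_y)(f^+_x+f^+_y)\\
&\le2\norm f\,(f^T\L f)^{1/2}\le2\chi^{3/2}E .
\end{align*}
Thus $E\le\gamma$.

For privacy, let $R$ hold the corrupted agents' $z_i$ and the $g_{ij}$ on edges incident to $\C$. Let $\xi_i$ be the sum of $g_{ij}$ over the honest neighbors $j$ of $i$. All messages after the first round are functions of the $y_j$. As in the proof of Theorem~\ref{thm:main}, Lemma~\ref{lem:kl} applies, now with $K=(\nu^2/\gamma)\L_\H$. It gives $\nu^2\epsilon=1+\gamma/\ac(\L_\H)$, which is the claim by~\eqref{eq:fsnu}. \hfill$\blacksquare$

\vspace{0.4em}
\noindent\textbf{\em Proof of Corollary~\ref{cor:ring}.}
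Here $\G_\H$ is a path, which we label $1,\dots,n-1$, and $\ac(\L_\H)=\Theta(n^{-2})$. Theorem~\ref{thm:light} gives the upper bound.

For the lower bound, put $s=4r$. If $n<2s+2$, then $n^2/r^3\le81$, and the bound $\epsilon\ge1/(4\nu^2)$ suffices. Otherwise, the honest path between $i$ and any $j>i+s$ contains $i+s+1\notin\N_i^s$. So $\G_\H^{(s)}$ joins only pairs with $|i-j|\le s$. By the Cauchy--Schwarz inequality, $\sum_i(v_{i+l}-v_i)^2\le l^2\,v^T\L_\H v$ for each $l$. Hence $\L_\H^{(s)}\preceq\nu^2s^3\L_\H$, and Theorem~\ref{thm:lower} gives $\epsilon\ge1/(128\nu^2r^3\ac(\L_\H))$. \hfill$\blacksquare$

\section{Numerical Examples}

Consider a ring of $1001$ agents, one of them corrupted, with $\nu=1$. Its diameter is $500$, and $\ac(\L_\H)=4\sin^2(\pi/2000)$. The table evaluates~\eqref{eq:fsnu} and Theorem~\ref{thm:light}, rounding upward. By Theorem~\ref{thm:lower}, no number of rounds gives $\epsilon<0.25$.

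\begin{center}
\begin{tabular}{c|c|ccc}
 & \af{FS} & \multicolumn{3}{c}{Variant~\eqref{eq:light}}\\ \hline
rounds & $1$ & $10$ & $30$ & $120$\\
$\epsilon$ & $101322$ & $1623$ & $61.1$ & $1.94$
\end{tabular}
\end{center}

A second example shows that the radius $s$ in Theorem~\ref{thm:lower} must depend on $|\C|$. Take a ring of $N\ge3$ honest agents, attach $N$ corrupted leaves to each, and let $\nu=1$. Each ring edge shares Gaussian noise $g_{ij}=-g_{ji}$ of variance $N^2/4$. Ring agent $i$ draws a Gaussian $z_i$ of variance $1/2$, keeps $u_i=z_i$, and gives each of its leaves the mask $-(z_i+\sum_jg_{ij})/N$.

This takes two rounds and meets the budgets. Lemma~\ref{lem:kl}, with $K=\frac12N^2\L_\H$, gives $\epsilon\le9/8$. Yet $\ac(\L_\H^{(s)})=O(s^3/N^2)$, by the inequality used for Corollary~\ref{cor:ring}. So the conclusion of Theorem~\ref{thm:lower} requires $s=\Omega(N^{2/3})=\Omega(|\C|^{1/3})$ here.

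\section{Concluding Remarks}

For a fixed number of corrupted agents, we have determined the best affine privacy that zero-sum masks of given variances can provide on any network, up to constant factors in privacy and rounds. It is governed by the algebraic connectivity of $\G_\H^{(s)}$, with $s$ proportional to the number of rounds. The gain over \af{FS} is paid for in communication during phase~I, and the solution remains exact.

The converse concerns the worst-case view of~\cite{source}, and a particular solver may reveal less. We also leave open whether a single protocol can be near-optimal against all coalitions with a round overhead that does not grow with their size.

\end{document}
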